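# Beyond the Square-Root Exponent for Element-wise Functions of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a rank is needed to approximate an element-wise function of a low-rank matrix. Let $A\in\mathbb R^{n\times n}$ have rank $d$ and let $f$ be 1-Lipschitz. Replacing $f$ by a polynomial gives rank $\exp(\widetilde O(\sqrt d))\log n$ for a small constant error relative to $\|A\|_F$. We prove that the exponent $1/2$ can be lowered for every matrix: for an absolute constant $c>0$, rank $O(\exp(d^{1/2-c})\log n)$ suffices for error $d^{-c}\|A\|_F$. Nothing is assumed about the magnitude or the distribution of the entries. One left factor, determined by the column space of $A$, serves all Lipschitz functions at once. This dependence on the data is necessary, as features fixed in advance cannot beat the exponent $1/2$ even for ReLU. As a consequence, such an approximation can be computed in time $n^{1+o(1)}$ for ranks up to $(\log n)^{2+c}$.

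## 1. Introduction

Let $A=UV^\top$ with $U,V\in\mathbb R^{n\times d}$ and $d\ll n$. For $f:\mathbb R\to\mathbb R$, write $f^\odot(A)=[f(A_{ij})]$. We look for $T_U,T_V\in\mathbb R^{n\times m}$, with $m$ as small as possible, such that
$$\|f^\odot(A)-T_UT_V^\top\|_F\le\varepsilon\|A\|_F.\tag{1.1}$$
We treat all 1-Lipschitz $f$ and all $U,V$. For $f(x)=|x|$, (1.1) is a relative error bound.

Han, Avron and Shin (2020) posed the problem of factorizing $f^\odot(A)$ for general $f$ without reading its $n^2$ entries. A factorization gives fast matrix-vector products, and it turns a layer of a neural network into a linear model. Their Poly-TensorSketch combines a polynomial approximation of $f$ with the sketch of Pham and Pagh (2013). Its coefficients are fitted to the entries of the matrix at hand. This raises the question of how much can be gained, in the worst case, by adapting to the data.

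The benchmark is the following. After whitening and rescaling rows and columns, the entries of $A$ have mean square at most 1 and lie in $[-\sqrt d,\sqrt d]$. On this interval, degree $O(\sqrt d/\varepsilon)$ approximates $f$ within $\varepsilon$. The resulting rank is $\exp(O(\varepsilon^{-1}\sqrt d\log d))$ for each scale of the rows. The same approximation underlies the kernel methods of Shalev-Shwartz et al. (2011) and Goel et al. (2017). We know of no earlier bound with an exponent below $1/2$ for arbitrary $U,V$, even for ReLU and a fixed small $\varepsilon$.

Stronger results are available for special functions or data. Polynomial and Gaussian kernels have efficient sketches (Ahle et al., 2020), and suitable analytic functions have entrywise approximations (Udell and Townsend, 2019; Budzinskiy, 2024). Closest in spirit to this work, Diakonikolas et al. (2025) adapt to the data to improve on the square-root degree bound in learning disjunctions. Square-root exponents also occur in structural results on low-rank matrices (Lovett, 2016; Hunter et al., 2024) and in learning functions of halfspaces (Alman et al., 2026). Known hardness results concern much smaller errors or errors relative to the optimum (Alman et al., 2020; Sarlos et al., 2023).

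Our main result, Theorem 2, gives (1.1) with
$$\varepsilon=d^{-c},\qquad m\le\exp(d^{1/2-c})\log_2(4n).$$

The difficulty is that a polynomial of low degree is accurate on typical entries but huge on the rare large ones. We therefore split each entry according to the cause of its large values:
$$\langle u,v\rangle=\underbrace{\langle u,v-w\rangle}_{\text{(a)}}+\underbrace{\langle u-z,w\rangle}_{\text{(b)}}+\underbrace{\langle P_\Pi z,w\rangle}_{\text{(c)}}+\underbrace{\langle P_\Pi^\perp z,w\rangle}_{\text{(d)}}.\tag{1.2}$$
Here $w$ depends on $v$, while the vector $z$ and the subspace $\Pi$ depend on $u$. Large values of (a) and (b) are detected by *nonnegative* low-rank matrices, and a polynomial can threshold these at a quadratically smaller degree. Term (c) lies in one of a small number of lower-dimensional subspaces. Term (d) has light tails, so a short Taylor series handles it.

The main new idea is the pair of steps that produces $z$ and $\Pi$. Convex duality shows that the part $z$ of $u$ whose large values escape detection has an unusually short noisy description. One step of tensor power iteration on this description then locates the directions that give $z$ heavy tails.

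## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$ for a random variable $X$. The projections onto a subspace $E$ and its complement are $P_E$ and $P_E^\perp$. The letter $C$ denotes absolute constants, and $d$ is assumed large.

For independent, finitely supported $u$ and $v$, we regard a function $G(u,v)$ as a matrix. The rank of an element-wise product is at most the product of the ranks. An element-wise polynomial of degree $D$ in two matrices of rank at most $N$ therefore has rank at most $(2N+1)^D$. If every row is a polynomial of degree at most $D$ in a vector $w(v)\in\mathbb R^d$, the rank is at most $(d+1)^D$.

We use three classical results.

* **Jackson's theorems** (DeVore and Lorentz, 1993). A $K$-Lipschitz function on $[-a,a]$ is uniformly within $CKa/D$ of a polynomial of degree $D$. If it is instead $2\pi a$-periodic, it is within $CKa/D$ of a trigonometric polynomial of degree $D$ whose coefficients are at most its Fourier coefficients in modulus.
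* **Nets** (Haussler and Welzl, 1987). Given a probability measure and a set family of VC dimension $D$, some $O((D/\beta)\log(D/\beta))$ points of the support meet every set of probability at least $\beta$.
* **Maurey's lemma** (Pisier, 1981). Let $p\ge2$, $\|k_i\|_p\le1$ and $\sum_i|\alpha_i|\le1$. Then $\sum_i\alpha_ik_i$ is within $L^p$-distance $2\sqrt{p/M}$ of an average of $M$ elements of $\{0,\pm k_1,\pm k_2,\dots\}$.

The next lemma attaches a standard cutoff to a Taylor polynomial. The cutoff is controlled by a second variable $Q$.

**Lemma 1.** *Let $\log d\le R\le d$ and $0<h\le1$. There is a polynomial $p_{R,h}(s,Q)$ of degree at most $CR\log d/\sqrt h$ such that, for $|s|\le d^3$ and $0\le Q\le1$:*

1. *$|p_{R,h}|\le d^{27R}$;*
2. *$|p_{R,h}|\le1$, unless both $|s|>R$ and $Q<h$;*
3. *$|p_{R,h}-e^{is}|\le1/d$ if $|s|\le R$ and $Q\le h/30$.*

All proofs appear in the supplementary material.

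## 3. Approximation of Element-wise Functions below the Square Root

**Theorem 2.** *Let $c=10^{-5}$ and let $d$ exceed an absolute constant. For every $U\in\mathbb R^{n\times d}$ there is a subspace $\mathcal H\subseteq\mathbb R^n$ with*
$$\dim\mathcal H\le\exp(d^{1/2-c})\log_2(4n)$$
*such that, for every $v\in\mathbb R^d$ and every 1-Lipschitz $f$,*
$$\operatorname{dist}\big(f^\odot(Uv),\mathcal H\big)\le d^{-c}\,|Uv|.$$
*For the class of positively homogeneous $f$, which includes ReLU, the factor $\log_2(4n)$ can be omitted.*

Taking a basis of $\mathcal H$ as $T_U$ gives (1.1) for every $V$, column by column. Sections 3.1–3.4 develop the steps of the proof, and Section 3.5 gives an algorithm.

### 3.1 Reduction to Exponentials

We fix the parameters
$$L=d^{1/10000},\qquad H=2L^{61},\qquad\delta=L^{-101},\qquad\lambda=L^{-440},$$
and an integer $r\in[L^{26},2L^{26}]$ divisible by 4. Fourier expansion and the minimax theorem reduce Theorem 2 to the following statement.

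**Proposition 3.** *Let $u,v\in\mathbb R^d$ be independent and finitely supported, with $|u|\le1$, $\mathbf Euu^\top\preceq I/d$ and $|v|\le\sqrt d$. For each real $|\omega|\le L$ there is $G$ with*
$$\log\operatorname{rank}G\le\sqrt d/L,\qquad\|G-e^{i\omega\langle u,v\rangle}\|_2\le1/L.$$

### 3.2 Removing Heavy Directions via Matching Pursuit

We first remove from $v$ the directions in which it has very heavy tails.

**Lemma 4.** *In the setting of Proposition 3, there is $w=w(v)$ with*
$$|w|\le\sqrt d,\qquad\mathbf Eww^\top\preceq L^{10}I,\qquad\|\langle a,w\rangle\|_r\le H|a|\quad\text{for all }a\in\mathbb R^d,\tag{3.1}$$
*and there is $G_a$ with $|G_a|\le1$, $\log\operatorname{rank}G_a\le CL^{-2}\sqrt d\log^2d$ and $\|G_a-e^{i\omega\langle u,v-w\rangle}\|_2\le CL^{-2}$.*

Matching pursuit (Mallat and Zhang, 1993) expresses the removed part as an average of bounded terms. We split these terms by dyadic size. This is a polynomial counterpart of quantum mean estimation under a variance bound (Heinrich, 2002; Montanaro, 2015).

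The moment bound in (3.1) is still too weak for a Taylor expansion, because $H\gg r$. The next two steps close this gap.

### 3.3 Splitting Rows via Convex Projection

**Definition 5.** *A finite set $\mathcal C\subset\mathbb R^d$ **codes** a vector $z$ if there are random vectors $e,\zeta$ such that*
$$z+e+\zeta\in\mathcal C\ \text{ and }\ |e|\le\delta\ \text{ always},\qquad\mathbf E\zeta\zeta^\top\preceq\frac{I}{\lambda^2d}.$$

The noise $\zeta$ may be much longer than $z$, but it is small in each fixed direction.

**Lemma 6.** *Let $w$ be finitely supported and satisfy (3.1), and let $|\omega|\le L$. There is a set $\mathcal C$ with $\log|\mathcal C|\le L^{-230}\sqrt d$ such that every $u$ in the unit ball has*

* *a vector $z$ in the unit ball that is coded by $\mathcal C$, and*
* *a polynomial $q_u$ of degree at most $CL^{-2}\sqrt d\log d$ with $\|q_u(w)-e^{i\omega\langle u-z,w\rangle}\|_4\le CL^{-2}$.*

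A Gaussian channel with the noise level of Definition 5 can carry about $\lambda^2d$ bits, which is nearly $d$. The code for $z$ uses fewer than $\sqrt d$ bits. This saving is what lowers the exponent.

### 3.4 Obtaining Light Tails via Tensor Iteration

**Lemma 7.** *Let $w$ be finitely supported and satisfy (3.1), and let $\log|\mathcal C|\le L^{-230}\sqrt d$. There is a family $\mathcal F$ of subspaces, each of dimension at most $L^{-20}d$, with $\log|\mathcal F|\le L^{-2}\sqrt d$ and the following property. For every $z$ in the unit ball that is coded by $\mathcal C$, some $\Pi\in\mathcal F$ satisfies*
$$\|\langle P_\Pi^\perp z,w\rangle\|_r<L^{24}.$$

The proof applies the moment tensor $\mathbf Ew^{\otimes r}$ to independent codewords of $z$, as in tensor power iteration (Anandkumar et al., 2014). Terms of order two or more in the noise are negligible. The linear term is not, but its matrix belongs to a set of small metric entropy, so it can be subtracted. If $z$ has heavy tails, either that matrix or the corrected vector reveals a part of $z$.

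### 3.5 Computing the Factors via Sampling

The objects in the proof need not be constructed. Once a good approximation is known to exist, the sampling method of Frieze, Kannan and Vempala (2004) finds one. We assume $f(0)=0$, since a constant adds only one to the rank.

> **Algorithm 1.** Sampled factorization
>
> 1. **Input:** $U,V\in\mathbb R^{n\times d}$ and $f$. Denote $A=UV^\top$ and $F=f^\odot(A)$.
> 2. Let $m$ be the dimension bound of Theorem 2, $s=\lceil d^{2c}m\rceil$ and $s'=\lceil d^{2c}s\rceil$.
> 3. Draw $s$ columns of $F$ independently, column $y$ with probability $p_y=|A_{:y}|^2/\|A\|_F^2$.
> 4. $T_U\leftarrow$ an orthonormal basis of their span. If the span is zero, output zero.
> 5. Draw rows $x_1,\dots,x_{s'}$ independently, row $x$ with probability $\pi_x=|(T_U)_{x:}|^2/\|T_U\|_F^2$.
> 6. **Output:** $T_U$ and $T_V^\top=\frac1{s'}\sum_k(T_U)_{x_k:}^\top F_{x_k:}/\pi_{x_k}$.

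**Theorem 8.** *Let $d$ be as in Theorem 2, let $A\ne0$, and let $f$ be 1-Lipschitz with $f(0)=0$. Algorithm 1 uses $n\exp(O(d^{1/2-c}))\log^2(4n)$ arithmetic operations, random draws and evaluations of $f$. Its output satisfies*
$$\mathbf E\|f^\odot(A)-T_UT_V^\top\|_F^2\le3d^{-2c}\|A\|_F^2.$$

## 4. Applications

### 4.1 Matrix-Vector Multiplication

If $d\le(\log n)^{2+c}$, then $d^{1/2-c}=o(\log n)$. In this range, Theorem 8 builds the factors in time $n^{1+o(1)}$, and each later product with a vector also takes time $n^{1+o(1)}$. For a random vector with identity covariance, the mean square error of the product equals the squared Frobenius error. The polynomial bound of Section 1 gives almost linear time only for ranks below $\log^2n$.

### 4.2 Linearization of Neural Networks

Let the rows of $U$ be any data set. Consider a two-layer network $x\mapsto\sum_kb_kf_k(\langle x,v_k\rangle)$ with 1-Lipschitz activations, which may include biases. By Theorem 2, its outputs on the data are within distance $d^{-c}\sum_k|b_k|\,|Uv_k|$ of a linear model in the features $T_U$. The features are the same for all networks. For ReLU without biases, their number is at most $\exp(d^{1/2-c})$, whatever the sample size.

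Features chosen without seeing the data cannot do this.

**Proposition 9.** *For each $\eta\in(0,1/2)$ there is $\varepsilon_\eta>0$ such that the following holds for large $d$. Let $\mathcal H$ be a possibly random space of bounded Borel functions on $S^{d-1}$, of dimension at most $\exp(d^{1/2-\eta})$. Then there are a distribution $\mu$ on $S^{d-1}$ with $\mathbf E_\mu uu^\top=I/d$ and a vector $v$ with $|v|=\sqrt d$ such that*
$$\mathbf E_{\mathcal H}\operatorname{dist}^2_{L^2(\mu)}\big(\operatorname{ReLU}(\langle\cdot,v\rangle),\mathcal H\big)\ge\varepsilon_\eta.$$

The proof follows the symmetrization method of Razborov (2003). The proposition covers the span of the tensor sketches used by Poly-TensorSketch, however their coefficients are fitted. Passing the exponent $1/2$ thus requires adapting the features themselves.

## 5. Conclusion

Every Lipschitz element-wise function of a rank-$d$ matrix has an accurate approximation whose rank grows at most like $\exp(d^{1/2-c})$, up to a logarithm of the size. Data-independent features cannot achieve this. The result is asymptotic: $c$ is tiny and unoptimized, and the threshold on $d$ is far beyond practical sizes. The optimal exponent remains open, including whether $\exp(d^{o(1)})$ suffices for a fixed error.

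## References

Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

Alman, J., Chu, T., Schild, A., and Song, Z. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.

Alman, J., Patel, S., and Servedio, R. Learning functions of halfspaces. arXiv:2603.08700, 2026.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

Budzinskiy, S. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250, 2024.

DeVore, R. and Lorentz, G. *Constructive Approximation*. Springer, 1993.

Diakonikolas, I., Kane, D., and Ren, L. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.

Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 2004.

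Goel, S., Kanade, V., Klivans, A., and Thaler, J. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

Han, I., Avron, H., and Shin, J. Polynomial tensor sketch for element-wise function of low-rank matrix. *ICML*, 2020. arXiv:1905.11616.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Heinrich, S. Quantum summation with an application to integration. *J. Complexity*, 2002.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

Lovett, S. Communication is bounded by root of rank. *JACM*, 2016.

Mallat, S. and Zhang, Z. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.

Montanaro, A. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.

Pham, N. and Pagh, R. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

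Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Razborov, A. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.

Sarlos, T., Song, X., Woodruff, D., and Zhang, Q. Hardness of low rank approximation of entrywise transformed matrix products. *NeurIPS*, 2023.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

Udell, M. and Townsend, A. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

---

# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 1

Let $\ell=\lceil8R\rceil$ and $\tau(s)=\sum_{k<\ell}(is)^k/k!$. For real $s$,
$$|\tau(s)-e^{is}|\le|s|^\ell/\ell!.\tag{A.1}$$
For $|s|\le R$ this is at most $(e/8)^{8R}\le d^{-8}$. For $|s|\le d^3$ it gives $|\tau(s)|\le d^{3\ell}$.

Let $N=\lceil2/\sqrt h\rceil$. The Fejér kernel
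$$\Phi(\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta}$$
is a polynomial of degree $N-1$ that maps $[0,1]$ into itself. If $Q\ge h$, then $\Phi(Q)\le1/4$. If $Q=\sin^2\theta\le h/30$ with $0\le\theta\le\pi/2$, then $N\theta\le\frac{3\pi}2\sqrt{Q/h}$, so $\Phi(Q)\ge1-(N\theta)^2/3\ge3/4$.

Put $M=\lceil40\ell\log d\rceil$ and $\chi(Q)=\Pr[\operatorname{Bin}(M,\Phi(Q))\ge M/2]$. This is a polynomial of degree at most $MN$ with values in $[0,1]$. By Hoeffding's inequality, $\chi\le d^{-5\ell}$ for $Q\ge h$, and $\chi\ge1-d^{-5\ell}$ for $Q\le h/30$. The polynomial $p_{R,h}=\tau(s)\chi(Q)/(1+d^{-8})$ has all three properties. ∎

### A.2 Proof of Lemma 4

**Matching pursuit.** Start with $w_0=v$, and repeat the following step while possible. Choose a unit vector $a_j$ with
$$\Pr[|\langle a_j,w_0\rangle|>L^{61}]>d^{-r/2}.$$
Set $c_j(v)=\langle a_j,w_0\rangle$ on this event and $c_j(v)=0$ elsewhere. Replace $w_0$ by $w_0-c_ja_j$.

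Each step lowers $|w_0|^2$ by $c_j^2$, so there are $N\le d^{r/2+1}$ steps. Since $\sum_jc_j^2\le d$ and every nonzero $|c_j|$ exceeds $L^{61}$, we end with
$$v=w_0+\sum_jc_ja_j,\qquad|w_0|\le\sqrt d,\qquad\sum_j|c_j|\le\rho:=dL^{-61}.$$
Every unit vector $a$ now satisfies $\mathbf E|\langle a,w_0\rangle|^r\le L^{61r}+1\le H^r$.

Let $P$ project onto the eigenvectors of $\mathbf Ew_0w_0^\top$ with eigenvalue above $L^{10}$. Its rank is at most $dL^{-10}$, and $w=(I-P)w_0$ satisfies (3.1).

**The part removed by pursuit.** Let $M_k=2^kL^{30}/\sqrt d$. Let $\mathbb 1_{0j}(u)$ indicate that $|\langle u,a_j\rangle|\le M_0$. For $k\ge1$, let $\mathbb 1_{kj}(u)$ indicate that $M_{k-1}<|\langle u,a_j\rangle|\le M_k$. Only the $O(\log d)$ levels with $2^k\le2L^{-30}\sqrt d$ occur. Define
$$A_k=\sum_j\mathbb 1_{kj}(u)\langle u,a_j\rangle c_j(v),\qquad Q_0=0,\qquad Q_k=\frac1\rho\sum_j\mathbb 1_{kj}(u)|c_j(v)|\quad(k\ge1).$$
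These matrices have rank at most $N$, and $\sum_kA_k=\langle u,v-w_0\rangle$. We have $0\le Q_k\le1$ and $|A_0|\le\rho M_0$. For $k\ge1$ we have $|A_k|\le\rho M_kQ_k$.

Set $h_k=4^{-k}$ and $R_k=2^{-k}L^{-30}\sqrt d+\log d$. Then $Q_k<h_k$ implies $|\omega A_k|\le R_k$. Independence and Chebyshev's inequality give, for $k\ge1$,
$$\mathbf EQ_k\le\frac1{dM_{k-1}^2}=4h_kL^{-60}.$$
By Lemma 1, $p_{R_k,h_k}(\omega A_k,Q_k)$ is bounded by 1. It is within $1/d$ of $e^{i\omega A_k}$ except with probability $120L^{-60}$. Its degree is at most $CL^{-30}\sqrt d\log^2d$. As $\log(2N+1)\le r\log d$, the product over all levels has log-rank at most $CL^{-4}\sqrt d\log^4d$.

**The part removed by $P$.** We have $\mathbf E|Pu|^2\le L^{-10}$, so $|Pu|\le L^{-3}$ except with probability $L^{-4}$. With $R=L^{-2}\sqrt d$, the matrix
$$\mathbb 1[|Pu|\le L^{-3}]\;p_{R,1}(\omega\langle Pu,w_0\rangle,0)$$
is bounded by 1 and has $L^2$-distance at most $CL^{-2}$ from $e^{i\omega\langle u,Pw_0\rangle}$. Its log-rank is at most $CL^{-2}\sqrt d\log^2d$.

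Let $G_a$ be the product of all these matrices. Their errors add, because every factor is bounded by 1. ∎

### A.3 Proof of Lemma 6

Write $\bar w=w/\sqrt d$, and set
$$R=L\lambda\sqrt d,\qquad h=L^6\lambda^2,\qquad\kappa=L^{18}/d.$$

**A dictionary.** Consider the sets
$$S_{a,B}=\{y:|\langle a,y\rangle|>\lambda,\ y^\top By<h\}.$$
Each is the same Boolean combination of three halfspaces in the variables $(y,yy^\top)$. The family therefore has VC dimension $O(d^2)$. Take a net for the law of $\bar w$ with $\beta=d^{-120R}$, and add its negatives and the origin. This gives a symmetric set $\mathcal D$ in the unit ball with $\log|\mathcal D|\le CR\log d$.

**The split.** For a probability distribution $\pi$ on $\mathcal D$, let
$$\Psi(\pi)=\operatorname{tr}\big(\mathbf E_\pi yy^\top-\kappa I\big)_+=\max_{0\preceq B\preceq I}\big(\mathbf E_\pi y^\top By-\kappa\operatorname{tr}B\big).$$
The set $Z=\{\lambda^{-1}\mathbf E_\pi y:\Psi(\pi)\le h\}$ is compact and convex, and it contains 0. Let $z$ be the point of $Z$ nearest to $u$, and let $a=u-z$. Then
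$$\langle a,z'\rangle\le\langle a,z\rangle\qquad\text{for all }z'\in Z.\tag{A.2}$$
Taking $z'=0$ shows that $\langle a,z\rangle\ge0$. Expanding $|a+z|^2\le1$ then gives $|a|,|z|\le1$ and $\langle a,z\rangle\le1/2$.

**The polynomial.** Let $\mathcal D_+=\{y\in\mathcal D:\langle a,y\rangle>\lambda\}$. If this set is empty, put $B=0$. Otherwise, (A.2) shows that every $\pi$ on $\mathcal D_+$ has $\Psi(\pi)>h$. The minimax theorem gives $0\preceq B_0\preceq I$ with
$$y^\top B_0y>h+\kappa\operatorname{tr}B_0\qquad\text{for all }y\in\mathcal D_+,$$
and we put $B=hB_0/(h+\kappa\operatorname{tr}B_0)$.

In both cases $0\preceq B\preceq I$ and $\operatorname{tr}B\le h/\kappa$. By the symmetry of $\mathcal D$, the set $S_{a,B}$ misses $\mathcal D$. Hence $Q=\bar w^\top B\bar w\in[0,1]$ satisfies
$$\mathbf EQ\le hL^{-8},\qquad\Pr[\bar w\in S_{a,B}]\le d^{-120R}.$$
Define $q_u(w)=p_{R,h}(\omega\langle a,w\rangle,Q)$. Its degree is at most $CL^{-2}\sqrt d\log d$. Outside $S_{a,B}$, it is bounded by 1, and it is within $1/d$ of the target whenever $Q\le h/30$. Therefore
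$$\mathbf E|q_u(w)-e^{i\omega\langle a,w\rangle}|^4\le d^{-4}+16\cdot30L^{-8}+(2d^{27R})^4d^{-120R}\le CL^{-8}.$$

**The code.** Let $b=\lceil4L^{208}\rceil$, and let $\mathcal C$ consist of all averages of $b$ points of $\lambda^{-1}\mathcal D$. Then
$$\log|\mathcal C|\le CL^{-231}\sqrt d\log d\le L^{-230}\sqrt d.$$
Since $z\in Z$, there is a random $\xi\in\lambda^{-1}\mathcal D$ with $\mathbf E\xi=z$ and $\operatorname{tr}(\mathbf E\xi\xi^\top-\kappa\lambda^{-2}I)_+\le L^6$. Let $P$ project onto the eigenvectors of $\mathbf E\xi\xi^\top$ with eigenvalue above $2\kappa\lambda^{-2}$. Then $\mathbf E|P\xi|^2\le2L^6$.

Let $\hat z\in\mathcal C$ be the average of $b$ independent copies of $\xi$. Put $e=P(\hat z-z)$ and $\zeta=(I-P)(\hat z-z)$. We have
$$\mathbf E|e|^2\le\frac{2L^6}b\le\frac{\delta^2}2,\qquad\mathbf E\zeta\zeta^\top\preceq\frac{2\kappa}{\lambda^2b}I.$$
The event $|e|\le\delta$ has probability at least $1/2$. Conditioning on it at most doubles the second bound. Since $4\kappa/b\le1/d$, the conditioned pair satisfies Definition 5. ∎

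### A.4 Proof of Lemma 7

We use only the first and third conditions of (3.1). As $r$ is even, the third condition and the conclusion depend only on $\mathbf Ew^{\otimes r}$. By Carathéodory's theorem, we may assume that $w$ takes at most $d^r+1$ values. Let $w'$ be an independent copy of $w$, and define
$$T(y_1,\dots,y_{r-1})=\mathbf E\Big[w\prod_{l=1}^{r-1}\langle y_l,w\rangle\Big].$$

**Step 1: a small net of matrices.** Let $\mathcal G$ be the set of matrices $\Gamma_\phi=\mathbf E[\phi(w)ww^\top]$ with $\|\phi\|_{r/(r-2)}\le2$. By Hölder's inequality, each has nuclear norm at most $2d$ and operator norm at most $2H^2$.

Put $k_w(w')=\langle w,w'\rangle^2/d$ and $F_\phi=\mathbf E_w[\phi(w)k_w]$. For every fixed $w$ we have $\|k_w\|_{r/2}\le H^2$. Moreover,
$$\|\Gamma_\phi-\Gamma_\psi\|_F^2=d\,\mathbf E[(\phi-\psi)(F_\phi-F_\psi)]\le4d\,\|F_\phi-F_\psi\|_{r/2}.$$
Apply Maurey's lemma with $M=\lceil L^{2140}\rceil$. Each $F_\phi$ is within $4H^2\sqrt{r/M}$ of one of at most $(2d^r+3)^M$ functions. Two matrices assigned to the same function have squared Frobenius distance at most $32dH^2\sqrt{r/M}\le dL^{-934}$. Keeping one matrix per function gives $\mathcal N\subseteq\mathcal G$ with
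$$\log|\mathcal N|\le L^{2167},\qquad\min_{\bar\Gamma\in\mathcal N}\|\Gamma-\bar\Gamma\|_F\le L^{-467}\sqrt d\quad\text{for all }\Gamma\in\mathcal G.\tag{A.3}$$

**Step 2: candidate subspaces.** For a finite set $\mathcal C$, let $\mathcal E(\mathcal C)$ contain:

* for each $\bar\Gamma\in\mathcal N$ and $\beta>0$, the span of the eigenvectors of $\bar\Gamma$ with eigenvalue at least $\beta$;
* the span of each vector
$$g=s^{-1}T(\hat z_1,\dots,\hat z_{r-1})-\sum_{l=1}^{r-1}\bar\Gamma_l\hat z_l,\tag{A.4}$$
where $\hat z_l\in\mathcal C$, $\bar\Gamma_l\in\mathcal N$, and $s\in[1,2H^r]$ is a power of two.

Then $\log|\mathcal E(\mathcal C)|\le r\log|\mathcal C|+L^{2200}$.

*Claim. Suppose that $|z|\le1$, that $\mathcal C$ codes $z$, and that $t:=\|\langle z,w\rangle\|_r\ge L^{24}$. Then some $E\in\mathcal E(\mathcal C)$ satisfies*
$$|P_Ez|^2\ge\max\{L^{-201},\ L^{20}\dim(E)/d\}.\tag{A.5}$$

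Steps 3 and 4 prove the claim.

**Step 3: removing the noise.** Let $\hat z_l=z+e_l+\zeta_l$, for $1\le l\le r-1$, be independent copies of the representation in Definition 5. Put $y_l=z+e_l$. Choose the power of two $s\in[t^{r-2},2t^{r-2})$, which is allowed because $t\le H$. Note that
$$\|\langle e_l,w\rangle\|_r\le\delta H\le t/(10r).\tag{A.6}$$
Define
$$b=s^{-1}T(y_1,\dots,y_{r-1}),\qquad\Gamma_l=s^{-1}\mathbf E_w\Big[ww^\top\prod_{l'\ne l}\langle y_{l'},w\rangle\Big].$$
Hölder's inequality and (A.6) give $\Gamma_l\in\mathcal G$ and
$$|b|\le2Ht\le2H^2,\qquad\langle b,z\rangle\ge\frac{t^r}s\Big(2-\big(1+\tfrac1{10r}\big)^{r-1}\Big)\ge0.44\,t^2.\tag{A.7}$$
Let $\bar\Gamma_l\in\mathcal N$ be a nearest point to $\Gamma_l$, chosen by a fixed rule, and define $g$ by (A.4). By multilinearity,
$$g=b-\sum_l\bar\Gamma_ly_l+\Delta,\qquad\Delta=\sum_l(\Gamma_l-\bar\Gamma_l)\zeta_l+\sum_{|S|\ge2}R_S,\tag{A.8}$$
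where $S$ ranges over subsets of $\{1,\dots,r-1\}$ and
$$R_S=s^{-1}\mathbf E_w\Big[w\prod_{l\in S}\langle\zeta_l,w\rangle\prod_{l\notin S}\langle y_l,w\rangle\Big].$$

The matrix $\Gamma_l-\bar\Gamma_l$ is independent of $\zeta_l$. By (A.3), the first sum in $\Delta$ has root mean square at most $r\lambda^{-1}L^{-467}\le1$.

Now fix $S$ with $|S|=k\ge2$, and condition on the copies outside $S$. Then $R_S=\mathcal L(\bigotimes_{l\in S}\zeta_l)$ for a linear map $\mathcal L$ with
$$\|\mathcal L\|_F^2=s^{-2}\,\mathbf E\Big[\langle w,w'\rangle^{k+1}\prod_{l\notin S}\langle y_l,w\rangle\langle y_l,w'\rangle\Big]\le2(H\sqrt d)^{k+1}.$$
This is Hölder's inequality with $r$ factors. We used $\|\langle w,w'\rangle\|_r\le H\sqrt d$ and $\prod_{l\notin S}\|\langle y_l,w\rangle\|_r^2\le2s^2$.

By independence, $\bigotimes_{l\in S}\zeta_l$ has second-moment matrix at most $(\lambda^2d)^{-k}I$. By the triangle inequality, the second sum in $\Delta$ has root mean square at most
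$$\sqrt{2H}\,d^{1/4}\sum_{k\ge2}\Big(\frac{r\sqrt H}{\lambda d^{1/4}}\Big)^k\le\frac{3r^2H^{3/2}}{\lambda^2d^{1/4}}\le1.$$
The last inequality holds because $d^{1/4}=L^{2500}$. We may therefore fix an outcome with $|\Delta|\le2$.

**Step 4: two cases.** Suppose first that $\langle z,\bar\Gamma_ly_l\rangle\le t^2/(5r)$ for every $l$. Then (A.7) and (A.8) give
$$\langle g,z\rangle\ge0.44t^2-0.2t^2-2\ge t^2/5,\qquad|g|\le4rH^2.$$
The line $E$ spanned by $g$ has $|P_Ez|^2\ge t^4/(400r^2H^4)\ge L^{-201}$. This proves (A.5), since $L^{20}/d\le L^{-201}$.

Otherwise some $l$ satisfies
$$\langle z,\bar\Gamma_lz\rangle\ge\frac{t^2}{5r}-2H^2\delta\ge\frac{L^{22}}{20}.$$
Let $E_\beta$ be the span of the eigenvectors of $\bar\Gamma_l$ with eigenvalue at least $\beta$. Then $\dim E_\beta\le2d/\beta$, and
$$\int_0^{2H^2}|P_{E_\beta}z|^2\,d\beta\ge\frac{L^{22}}{20}.$$
If $|P_{E_\beta}z|^2<2L^{20}/\beta$ held throughout $[1,2H^2]$, the integral would be at most $1+2L^{20}\log(2H^2)$, which is too small. So some $\beta\in[1,2H^2]$ has $|P_{E_\beta}z|^2\ge2L^{20}/\beta$. This subspace satisfies (A.5), and the claim follows.

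**Step 5: iteration.** Start with $\Pi_0=\{0\}$. The vector $z_i=P_{\Pi_i}^\perp z$ is coded by $P_{\Pi_i}^\perp\mathcal C$. If $\|\langle z_i,w\rangle\|_r<L^{24}$, stop. Otherwise, take $E_i\in\mathcal E(P_{\Pi_i}^\perp\mathcal C)$ from the claim and put $\Pi_{i+1}=\Pi_i+E_i$. Since $E_i\subseteq\Pi_{i+1}$,
$$|z_{i+1}|^2\le|z_i|^2-|P_{E_i}z_i|^2.$$
By (A.5), there are at most $L^{201}$ rounds, and $\sum_i\dim E_i\le L^{-20}d$.

Let $\mathcal F$ be the set of final subspaces over all $z$. In each round, the list of candidates depends only on $\mathcal C$ and the earlier choices. Hence
$$\log|\mathcal F|\le(L^{201}+1)\big(2L^{26}\cdot L^{-230}\sqrt d+L^{2200}\big)\le L^{-2}\sqrt d.\qquad∎$$

### A.5 Proof of Proposition 3

Take $w$ and $G_a$ from Lemma 4. For each $u$, take $z$ and $G_b(u,v)=q_u(w)$ from Lemma 6, and take $\Pi\in\mathcal F$ from Lemma 7. Let $F_a,F_b,F_c,F_d$ be the exponentials of $i\omega$ times the four terms of (1.2).

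For term (c), each fixed $\Pi\in\mathcal F$ has $\mathbf E|P_\Pi w|^2\le L^{-10}d$. With $R=L^{-2}\sqrt d$, put
$$G_c=\mathbb 1[|P_\Pi w|\le L^{-3}\sqrt d]\;p_{R,1}(\omega\langle P_\Pi z,w\rangle,0).$$
Then $|G_c|\le1$ and $\|G_c-F_c\|_2\le CL^{-2}$. Grouping the rows by $\Pi$ shows that $\operatorname{rank}G_c\le|\mathcal F|(d+1)^{CR\log d}$.

For term (d), let $G_d$ be the Taylor polynomial of $F_d$ with $r/4$ terms. By (A.1),
$$\|G_d-F_d\|_4\le\frac{(L\cdot L^{24})^{r/4}}{(r/4)!}\le(4e/L)^{r/4}\le1/d.$$

Set $G=G_aG_bG_cG_d$, multiplied element-wise. Its log-rank is at most $CL^{-2}\sqrt d\log^2d\le\sqrt d/L$. Since $G_a$, $G_c$ and all four targets are bounded by 1,
$$\|G-F_aF_bF_cF_d\|_2\le\|G_a-F_a\|_2+\|G_c-F_c\|_2+\|G_b-F_b\|_4\|G_d\|_4+\|G_d-F_d\|_2.$$
The right side is at most $CL^{-2}\le1/L$. ∎

### A.6 Proof of Theorem 2

**Normalization.** Only the column space of $U$ matters. We may assume that its nonzero columns are orthogonal and have length $\sqrt n$, and that $v$ is supported on their indices. The class of 1-Lipschitz functions is closed under $f\mapsto f(\beta\,\cdot)/\beta$ for $\beta>0$, so we may take $|v|=1$ and $|Uv|=\sqrt n$. We include the all-ones vector in $\mathcal H$ and assume $f(0)=0$.

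For the row $U_x$, let $\alpha_x$ be the least power of two that is at least $\max\{1,|U_x|/\sqrt d\}$. Since $|U_x|^2\le n$, at most $\log_2(4n)$ values occur. Also $n\le\sum_x\alpha_x^2\le5n$.

Give row $x$ the probability $\mu(x)\propto\alpha_x^2$, and put $u_x=U_x/(\alpha_x\sqrt d)$. Then $|u_x|\le1$ and $\mathbf E_\mu uu^\top\preceq I/d$. With $s_x=\langle u_x,\sqrt d\,v\rangle$ and $f_\alpha(s)=f(\alpha s)/\alpha$, we have
$$f((Uv)_x)=\alpha_xf_{\alpha_x}(s_x),\qquad|s_x|\le\sqrt d,\qquad\|s\|_{L^2(\mu)}\le1.$$

**One space for all $v$.** Fix $|\omega|\le L$. For $|v'|\le\sqrt d$, write $g_{v'}=e^{i\omega\langle u,v'\rangle}\in L^2(\mu)$. For every finitely supported law of $v'$, Proposition 3 gives a projection $P$ of rank at most $m_0=\exp(\sqrt d/L)$ with $\mathbf E\langle g_{v'},(I-P)g_{v'}\rangle\le L^{-2}$.

By the minimax theorem, one operator $0\preceq M\preceq I$ with $\operatorname{tr}M\le m_0$ satisfies $\langle g_{v'},(I-M)g_{v'}\rangle\le L^{-2}$ for all $v'$. Let $\mathcal H_\omega$ be the span of its eigenvectors with eigenvalue at least $1/2$. Then $\dim\mathcal H_\omega\le2m_0$ and $P_{\mathcal H_\omega}^\perp\preceq2(I-M)$. In particular, some $G_\omega\in\mathcal H_\omega$ satisfies
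$$\|G_\omega-e^{i\omega s}\|_{L^2(\mu)}\le\sqrt2/L.$$

**Expanding the function.** Let $\varepsilon=L^{-1/6}$ and $K=\varepsilon^{-2}$. Let $\psi$ equal 1 on $[-K,K]$, vanish outside $[-2K,2K]$, and be linear in between. Consider any 1-Lipschitz $g$ with $g(0)=0$.

The function $(1-\psi(s))g(s)/s$ is $(3/K)$-Lipschitz. By Jackson's theorem, $(1-\psi)g$ is within $\varepsilon|s|$ of a polynomial of degree $D\le C\varepsilon\sqrt d$ on $[-\sqrt d,\sqrt d]$.

The function $\psi g$ is 3-Lipschitz, and $\int|\psi g|\le4K^2$. Extend it with period $2\pi\sqrt d$. It is then within $C\varepsilon$ of $\sum_{\omega\in\Omega}c_\omega e^{i\omega s}$, where
$$\Omega=\{k/\sqrt d:\ k\in\mathbb Z,\ |k|\le\sqrt d/\varepsilon\},\qquad|c_\omega|\le K^2/\sqrt d.$$

Let $\mathcal H_0$ be the real span of the polynomials in $u$ of degree at most $D$ and the real and imaginary parts of the functions in $\mathcal H_\omega$, for $\omega\in\Omega$. Replace each $e^{i\omega s}$ by $G_\omega$ and take the real part. This gives a function in $\mathcal H_0$ that differs from $g(s_x)$ by at most
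$$\operatorname{err}(x)=C\varepsilon(1+|s_x|)+\frac{K^2}{\sqrt d}\sum_{\omega\in\Omega}|G_\omega(x)-e^{i\omega s_x}|.$$
This pointwise bound does not depend on $g$. It satisfies $\|\operatorname{err}\|_{L^2(\mu)}\le C\varepsilon+C\varepsilon^{-5}/L\le C\varepsilon$.

**Combining the row scales.** Add to $\mathcal H$ the vectors $(\alpha\,\mathbb 1[\alpha_x=\alpha]\,\varphi(x))_x$, for each scale $\alpha$ and each $\varphi\in\mathcal H_0$. On the rows of scale $\alpha$, use the approximation of $g=f_\alpha$. Then
$$\operatorname{dist}(f^\odot(Uv),\mathcal H)^2\le\sum_x\alpha_x^2\operatorname{err}(x)^2\le C\varepsilon^2n.$$
Also $\log\dim\mathcal H_0\le C\varepsilon\sqrt d\log d$. Since $\varepsilon=d^{-1/60000}$, both bounds of the theorem follow for large $d$. If $f$ is positively homogeneous, then $f_\alpha=f$ for every $\alpha$, and the vectors $(\alpha_x\varphi(x))_x$ suffice. ∎

### A.7 Proof of Theorem 8

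Let $q_1,\dots,q_k$ be the top $k=\min\{\lfloor m\rfloor,n\}$ right singular vectors of $F$. By Theorem 2,
$$\Big\|F-\sum_iFq_iq_i^\top\Big\|_F^2\le d^{-2c}\|A\|_F^2.$$
For the sampled columns $y_1,\dots,y_s$, put $\hat f_i=\frac1s\sum_jF_{:y_j}q_i(y_j)/p_{y_j}$. This vector lies in the range of $T_U$ and has mean $Fq_i$. Since $|F_{xy}|\le|A_{xy}|$, we have $\sum_i\mathbf E|\hat f_i-Fq_i|^2\le m\|A\|_F^2/s$. Comparison with $\sum_i\hat f_iq_i^\top$ gives
$$\mathbf E\|F-T_UT_U^\top F\|_F^2\le2d^{-2c}\|A\|_F^2.$$
Given $T_U$, the matrix $T_V^\top$ has mean $T_U^\top F$ and total variance at most $s\|F\|_F^2/s'\le d^{-2c}\|A\|_F^2$. The two errors are orthogonal, which proves the error bound.

The probabilities $p_y$ are computed from $U^\top U$ in $O(nd^2)$ operations. The remaining steps take $O(ns'(d+s))$ operations. ∎

### A.8 Proof of Proposition 9

Let
$$\rho=\tfrac1d\operatorname{Unif}[-\sqrt d,\sqrt d]+\big(1-\tfrac1d\big)\operatorname{Unif}[-a,a],\qquad a^2=\tfrac{2d}{d-1}.$$
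This law is symmetric and has variance 1. For $|v|=\sqrt d$, let $\mu_v$ be the law on $S^{d-1}$ that is invariant under rotations fixing $v$ and has $\langle u,v\rangle\sim\rho$. Then $\mathbf E_{\mu_v}uu^\top=I/d$. It suffices to fix $\mathcal H$ and prove the lower bound on average over uniform $v$. Denote the average squared distance by $\varepsilon^2$, and put $m=\dim\mathcal H$.

Let $B(\cdot,v)\in\mathcal H$ be the best approximation in $L^2(\mu_v)$. Its norm there is at most 1. Under the uniform law $\sigma$ on the sphere, $\langle u,v\rangle$ has density at most 1, so $\sigma\le2d^{3/2}\mu_v$. As an integral operator for the uniform laws, $B$ has rank at most $m$ and thus nuclear norm at most $\sqrt{2m}\,d^{3/4}$.

Define $g(s)=\mathbf E[B(u,v)\mid\langle u,v\rangle=s]$. Jensen's inequality gives $\|g\|_{L^2(\rho)}\le1$ and $\|g-\operatorname{ReLU}\|_{L^2(\rho)}\le\varepsilon$. Expand $g$ in Gegenbauer polynomials, normalized by $P_\ell(1)=1$:
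$$g(s)=\sum_\ell c_\ell P_\ell(s/\sqrt d).$$
Here $c_\ell$ is the trace of $B$ compressed to the spherical harmonics of degree $\ell$. Hence $\sum_\ell|c_\ell|\le\sqrt{2m}\,d^{3/4}$.

Laplace's formula states that $P_\ell(x)=\mathbf E(x+i\sqrt{1-x^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform point of $S^{d-2}$. Splitting on the event $|\xi|\le1/2$ gives
$$|P_\ell(x)|\le2^{-\ell/2}+2e^{-(d-1)/8}\qquad\text{for }|x|\le1/2.$$
So on $|s|\le\sqrt d/2$, the function $g$ is within $1/d$ of a polynomial $p$ of degree $D\le Cd^{1/2-\eta}$.

The density of $\rho$ is at least $1/(2d^{3/2})$, so the mean of $p^2$ on this interval is at most $8d$. Expansion in Legendre polynomials gives $|p|\le(D+1)\sqrt{8d}\le d^2$ there. Let $k=\lceil3/\eta\rceil$. Applying Bernstein's derivative inequality $k$ times yields
$$\max_{|s|\le1}|p^{(k)}(s)|\le(CkD/\sqrt d)^kd^2=O_\eta(1/d).$$
Thus, on $[-1,1]$, the function $g$ is within $O_\eta(1/d)$ of a polynomial of degree less than $k$. ReLU has a positive $L^2[-1,1]$-distance from these polynomials, which depends only on $\eta$. Since $\rho$ has density at least $1/4$ on $[-1,1]$, it follows that $\varepsilon^2\ge\varepsilon_\eta>0$ for large $d$. ∎
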